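\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Universal escape rate of the SGD diffusion in two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise of stochastic gradient descent (SGD) grows with the loss. Mori, Ziyin, Liu and Ueda deduced that the rate of escape from a minimum $\theta^*$ over a saddle $\theta^s$ is a power of $L(\theta^s)/L(\theta^*)$. The exponent grows with the size of the model, so this law does not tell us whether SGD can leave the bad minima of a large network. We settle the question for the diffusion with isotropic loss-proportional noise on a two-layer network of width $m$ with weight decay $\lambda$, for arbitrary data and Lipschitz activations. We show that every suboptimal minimum has a logarithmic barrier of at most about $1/m$. We then prove that the power law with ratio $1+1/m$ and effective dimension $m$ bounds the spectral gap of the whole dynamics from below. For fixed input dimension the prefactor is polynomial in $\lambda$, and a width of order $1/\lambda$, up to logarithms, suffices. The power law is attained. With additive noise and the same stationary loss, the relaxation time can be exponential in $1/\lambda$.
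\end{abstract}

\section{Introduction}

Neural networks are trained by SGD on losses that have many local minima, and the noise of SGD is widely credited with carrying the parameters out of the bad ones. If this noise is treated as thermal, leaving a minimum takes a time exponential in the barrier height divided by the temperature. A small final loss needs a low temperature, so accuracy and fast escape are in conflict.

Mori, Ziyin, Liu and Ueda~\cite{Mori} pointed out that for the mean-square loss the noise covariance is proportional to the loss itself. For learning rate $\eta$, batch size $B$, curvature $h$ and effective dimension $n$, they obtained the escape rate
\begin{equation}
\kappa\propto\left[\frac{L(\theta^s)}{L(\theta^*)}\right]^{-\left(\frac{B}{\eta h}+1-\frac n2\right)},
\label{eq:mori}
\end{equation}
and they predicted an instability when $n$ exceeds $n_c=2(B/(\eta h)+1)$.

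Does this mechanism let a large network out of its bad minima? Equation~\eqref{eq:mori} alone suggests that it does not. To keep the stationary loss within a constant factor of its minimum, the exponent must be at least of order $n$. Any fixed ratio $L(\theta^s)/L(\theta^*)>1$ then gives an escape time exponential in $n$. Moreover, Eq.~\eqref{eq:mori} concerns one minimum of a fixed landscape in the weak-noise limit. In a wide network many neurons cross barriers at once, and entropy can create bottlenecks that no saddle reveals.

In this paper we show that for two-layer networks the answer is nevertheless yes. The loss is shared among $m$ neurons, so some neuron can always be switched off at a \emph{relative} cost of about $1/m$. A neuron that is switched off moves freely. Noise proportional to the loss responds to relative costs, and the factor $1/m$ cancels the size of the exponent. Our main theorem turns this picture into a non-asymptotic bound on the spectral gap, which controls the escape from every region of the parameter space.

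All dynamical theorems below concern the continuous-time model with isotropic loss-proportional noise, Eq.~\eqref{eq:sde}. We do not prove them for discrete mini-batch SGD.

\medskip\noindent\textbf{Main contributions}:
\begin{itemize}
\item We prove that every minimum that is not nearly optimal has a barrier ratio of at most $1+(1+o(1))/m$ (Theorem~\ref{thm:barrier}). The constant is optimal.
\item We prove that Eq.~\eqref{eq:mori}, with ratio $1+1/m$ and $n=m$, bounds the spectral gap from below for every dataset (Theorem~\ref{thm:main}). For fixed input dimension the prefactor is polynomial in the weight decay. No assumption is made on minima, saddles or escape paths.
\item We identify the effective dimension with the number of hidden units. The stationary distribution is normalizable exactly when $m<n_c$ (Proposition~\ref{prop:stat}), and the first passage time to a high loss level has exponent $B/(\eta h)+1-m/2$ (Corollary~\ref{cor:main}).
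\item We show that the dependence of the noise on the loss is essential. Additive noise with the same stationary loss can be exponentially slower (Proposition~\ref{prop:gld}). We also show that each main factor in our bound is needed (Proposition~\ref{prop:sharp}).
\end{itemize}

\noindent\textbf{Related works}:
The isotropic model and its invariant density appear in~\cite{Mori} and in Wojtowytsch~\cite{Woj}. The latter proves convergence by comparing the loss with a quadratic function, a method whose constants are exponential in $B/(\eta h)$. For discrete SGD on quadratic losses, polynomial exit times are proved in~\cite{Rhee}.

Most global results for noisy training of two-layer networks concern additive noise in the mean-field regime~\cite{MMN,NWS,Chizat}. Functional inequalities that are uniform in the width are known~\cite{CNZ,SWang}, with constants exponential in the inverse temperature or regularization. The work closest to ours is that of Wang, Mousavi-Hosseini and Chizat~\cite{WMC}; see also~\cite{TS}. They treat the same objective at infinite width and eliminate the output layer. Following~\cite{SWON}, they lower the temperature in step with the loss. They reach a fixed multiplicative accuracy in time $e^{O(\lambda^{-1}\log\lambda^{-1})}$, and they obtain polynomial rates locally for a single-neuron teacher. Our bound is global, holds at finite width for all data, and is polynomial in $1/\lambda$. Bayesian posteriors of wide networks have been sampled through log-concavity and curvature arguments~\cite{MB,TJB}.

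Our proofs borrow several ideas. Moving a neuron while its output weight vanishes is familiar from work on connected sublevel sets~\cite{FB,VBB}. The exchange step in Theorem~\ref{thm:barrier} is of the type used in optimal design~\cite{Fedorov,MSTX}. The discrete Bochner method is due to Boudou, Caputo, Dai Pra and Posta~\cite{BCDP}, and Wang~\cite{SWang} used convexity in the empirical measure to control the interaction term of a Bochner formula. The new steps are a curvature estimate for the logarithmic loss (Lemma~\ref{lem:pair}) and an inequality that removes the effect of deeply trapped neurons (Lemma~\ref{lem:hardy}).

\section{Background}

\subsection{Setup}

We identify a function on the $N$ training inputs with a vector in $\R^N$, equipped with the inner product $\langle f,f'\rangle=N^{-1}\sum_\mu f_\mu f'_\mu$. The label vector $y$ is normalized by $\|y\|=1$. Let $\Sp$ be the unit sphere of $\R^d$, $d\ge2$, and let $\nu$ be its uniform probability measure. We write $\Sp^m$ and $\nu^m$ for $m$-fold products. A hidden unit with weight $v\in\Sp$ has output vector $\sigma(v)\in\R^N$, and we assume only that
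\begin{equation}
\|\sigma(v)\|\le1,\qquad\|\sigma(v)-\sigma(v')\|\le|v-v'|.
\label{eq:features}
\end{equation}
This covers ReLU and $\tanh$ units with inputs in the unit ball, for any $N$.

The parameters are $\theta=(a,w)\in\R^m\times\Sp^m$ with $m\ge3$. The loss is
\begin{equation}
L(\theta)=\frac12\Big\|\frac1m\sum_{j=1}^ma_j\sigma(w_j)-y\Big\|^2+\frac{\lambda}{2m}\sum_{j=1}^ma_j^2,\qquad0<\lambda\le1,
\label{eq:loss}
\end{equation}
and its global minimum is $L_{\min}$. This is the mean-field scaling, and both layers are trained. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Diffusion with loss-proportional noise}

The noise covariance derived in~\cite{Mori} is $2L(\theta)H/B$, where $H$ is a Hessian. Replacing $H$ by $hI$ gives the It\^o equation
\begin{equation}
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2TL(\theta_t)}\,dW_t,\qquad T=\frac{\eta h}{B},
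\label{eq:sde}
\end{equation}
which we call the \emph{SGD diffusion}. Precisely, it is the diffusion on $\R^m\times\Sp^m$ with generator $TL\Delta-\nabla L\cdot\nabla$. We use the notation
\begin{equation}
\phi=1+\frac{B}{\eta h},\qquad q=\phi-\frac m2,\qquad\beta=\frac qm,\qquad\delta=\frac1{m\lambda}.
\end{equation}
Thus $q$ is the exponent in Eq.~\eqref{eq:mori} with $n=m$. The generator equals $TL^{\phi}\nabla\cdot(L^{1-\phi}\nabla)$, so the process is reversible with respect to $L^{-\phi}\,da\,d\nu^m$.

We compare it with the gradient Langevin dynamics (GLD),
\begin{equation}
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2D}\,dW_t,
\label{eq:gld}
\end{equation}
where $D>0$ is a constant.

\section{Logarithmic loss landscape of a two-layer network}

\subsection{Structure of the stationary distribution}

Put $\psi(v)=\sqrt\delta\,\sigma(v)$ and $b=\sqrt{\lambda/m}\,a$, and let $\Psi:\R^m\to\R^N$ have columns $\psi_j=\psi(w_j)$. Then $2L=\|\Psi b-y\|^2+|b|^2$. Define the following functions of $w$:
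\begin{equation}
M=I+\Psi\Psi^*,\quad A=I+\Psi^*\Psi,\quad r=M^{-1}y,\quad\bar b=\Psi^*r,\quad J=\langle y,r\rangle=\|r\|^2+|\bar b|^2.
\label{eq:defs}
\end{equation}
Here $\bar b$ is the optimal output layer, $r=y-\Psi\bar b$ is its residual, and $J=2\min_aL$. Completing the square gives
\begin{equation}
2L=J(w)\,(1+|z|^2),\qquad\text{where}\quad b=\bar b+\sqrt J\,A^{-1/2}z.
\label{eq:split}
\end{equation}
The logarithmic loss is therefore a function of $w$ plus a function of $z$.

\begin{proposition}[critical dimension]\label{prop:stat}
\leavevmode
\begin{enumerate}
\item[(i)] If $m\ge n_c$, that is, $q\le0$, then $L^{-\phi}$ is not integrable, and $L(\theta_t)\to\infty$ in probability for every absolutely continuous initial distribution.
\item[(ii)] If $m<n_c$, then $\Pi\propto L^{-\phi}\,da\,d\nu^m$ is a stationary probability distribution. Under $\Pi$ the variables $w$ and $z$ are independent, with laws
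\begin{equation}
\Pi_w\propto p(w)\,d\nu^m,\quad p=J^{-q}(\det M)^{-1/2},\qquad\Pi_z\propto(1+|z|^2)^{-\phi}dz.
\label{eq:marginals}
\end{equation}
\item[(iii)] If $\beta\ge1$ and $m\lambda\ge1$, then with $\Pi$-probability at least $1-3e^{-m}$,
\begin{equation}
\log\frac{L}{L_{\min}}\le\frac{Cd}{\beta}\log\frac{3\beta}{\lambda}.
\label{eq:level}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

\subsection{Height of the logarithmic barriers}

\begin{theorem}\label{thm:barrier}
Let $m\lambda\ge1$. From every point $\theta$ there is a continuous path to a point with loss at most $(1+12\delta)L_{\min}$, along which
\begin{equation}
L\le\Big(1+\frac{1+\delta}{m}\Big)L(\theta).
\label{eq:barrier}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

Linear barriers can be of order $1/m$ at a poor minimum, whereas they are $O(L_{\min}/m)$ at a good one. On the logarithmic scale, a single bound covers both.

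Theorem~\ref{thm:barrier} does not refer to the noise, and it has a consequence for anisotropic noise as well. Suppose that $\sigma$ is $C^2$ and that the covariance is $\Sigma=2LH(\theta)/B$ with $H$ continuous and $H\succeq hI$. Along a reversed gradient trajectory, the Freidlin--Wentzell action $\frac12\int(\dot\theta+\nabla L)^{\mathrm T}(\eta\Sigma)^{-1}(\dot\theta+\nabla L)\,dt$ is at most $B/(\eta h)$ times the increase of $\log L$. Let $\theta^*$ be a nondegenerate minimum with $L(\theta^*)>(1+12\delta)L_{\min}$. The path in Theorem~\ref{thm:barrier} ends below $L(\theta^*)$, so it crosses the boundary of the basin of $\theta^*$. Hence the infimum of the action needed to reach that boundary is at most $(1+\delta)B/(\eta hm)$.

\section{Escape rate from all local minima}

Low barriers do not by themselves imply fast escape, because the paths over them may be narrow in a space of dimension $md$. We therefore work with exact spectral quantities. For $q>0$, the Dirichlet form of Eq.~\eqref{eq:sde} is $\cE(u)=T\int L|\nabla u|^2\,d\Pi$.

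\begin{definition}[escape rate]
The escape rate $\kappa(\cA)$ from an open set $\cA$ is the infimum of $\cE(u)/\int u^2d\Pi$ over nonzero smooth $u$ with compact support in $\cA$.
\end{definition}

For a bounded smooth domain, this is the outgoing flux divided by the population in the quasi-stationary distribution, which is the quantity studied in~\cite{Mori}. Its inverse is the mean exit time from that distribution.

\begin{definition}[relaxation time]
The relaxation time $\trel$ is the inverse spectral gap, that is, the least constant such that $\Var_\Pi u\le\trel\,\cE(u)$ for all $u$.
\end{definition}

\begin{assumption}[width]\label{ass:width}
We have $m<n_c$ and, for a sufficiently large absolute constant $C_0$,
\[
m\lambda\ge C_0K^2,\qquad\text{where}\quad K=\beta+d\log\frac{d(2+\beta)}{\lambda}.
\]
\end{assumption}

The number of samples does not appear. For fixed $d$ and $\beta=O(\log m)$, the weight decay may be as small as a constant times $(\log m)^2/m$.

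\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:width}, for all labels $y$ and all features satisfying Eq.~\eqref{eq:features},
\begin{equation}
\trel\le t_*:=\frac{B}{\eta h}\left[\Big(\frac{CK^2}{\lambda}\Big)^{\frac d2+2}\Big(1+\frac1m\Big)^{\frac{B}{\eta h}+1-\frac m2}+\frac{2m}{\lambda\min(q,q^2)}\right].
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The first term is the power law~\eqref{eq:mori} with the barrier ratio $1+1/m$. The power is at most $e^\beta$, so it stays bounded when the width and $B/\eta$ grow in proportion. The second term describes the slowing down as $m$ approaches $n_c$.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:width}, the following hold.
\begin{enumerate}
\item[(i)] \emph{Escape.} Every open set satisfies $\kappa(\cA)\ge(1-\Pi(\cA))/t_*$. In particular, if $\beta\ge1$ and $\Pi(\cA)\le1/2$, then
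\begin{equation}
\kappa(\cA)\ge\frac{\eta h}{B}\Big(\frac{\lambda}{CK^2}\Big)^{\frac d2+2}\Big(1+\frac1m\Big)^{-\left(\frac{B}{\eta h}+1-\frac m2\right)}.
\label{eq:escape}
\end{equation}
\item[(ii)] \emph{Mixing.} For every initial point $\theta_0$ and every $t\ge t_*$,
\[
\|\mathrm{Law}(\theta_t)-\Pi\|_{\mathrm{TV}}\le q^{-1/2}L(\theta_0)^{\phi/2}\exp\big(C\phi^2\delta-t/t_*\big).
\]
\item[(iii)] \emph{First passage.} Let $\kappa_\ell=\kappa(\{L<\ell\})$. If $\Pi(L\ge\ell)\le1/4$, then
\[
\frac1{t_*}\le\frac{\kappa_\ell}{\Pi(L\ge\ell)}\le C\beta\Big(1+\frac\ell\lambda\Big).
\]
For a fixed network, $\ell^{\frac{B}{\eta h}+1-\frac m2}\kappa_\ell$ stays between two positive constants as $\ell\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

We note three consequences. First, basins of attraction are disjoint, so Eq.~\eqref{eq:escape} applies to all of them except possibly one. It also applies to the entire region where Eq.~\eqref{eq:level} fails, however many minima that region contains.

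Second, the initial condition is forgotten in polynomial time at a noise level that gives a nearly optimal loss. Fix $d$ and $\varepsilon\in(0,1)$, let $\lambda$ be small, and take $\beta=Cd\varepsilon^{-1}\log(1/\lambda)$. Then $\Pi$ concentrates on $\{L\le(1+\varepsilon)L_{\min}\}$, and $t_*=m\lambda^{-O(d/\varepsilon)}$. The parameters $\eta$ and $B$ are constant in time and do not depend on the data.

Third, part (iii) proves for this model the first-passage law that was tested numerically in~\cite{Mori}. The effective dimension is $m$, although the parameter space has dimension $md$.

\section{Solvable examples}

We now test the theorems on networks with one sample, $N=1$ and $y=1$. Let $e\in\Sp$ be a fixed input. The \emph{leaky ReLU network with slope} $\alpha\in(0,1]$ has $d=2$ and $\sigma(v)=\max(v\cdot e,\alpha\,v\cdot e)$. For $\alpha<1$ it has a spurious minimum at which all $w_j=-e$. The proofs are in Appendix~\ref{app:examples}.

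\subsection{Comparison with additive noise}

\begin{proposition}\label{prop:gld}
Consider the leaky ReLU network with slope $\sqrt\lambda$, and let $m\lambda\ge C\log^2(3/\lambda)$.
\begin{enumerate}
\item[(i)] The SGD diffusion with $\beta=\log(3/\lambda)$ has stationary mean loss at most $C\lambda$ and relaxation time at most $Cm\lambda^{-5}$.
\item[(ii)] If $D$ is any constant for which the GLD~\eqref{eq:gld} has stationary mean loss at most $\varepsilon\le1$, then its relaxation time is at least $c\,e^{1/(32\varepsilon)}$.
\end{enumerate}
\end{proposition}

For small $\lambda$ and equal stationary loss, the two relaxation times are thus $O(m\lambda^{-5})$ and at least $ce^{c/\lambda}$. This comparison is with a constant $D$; we make no claim about annealing schedules.

\subsection{Sharpness of the bounds}

\begin{proposition}\label{prop:sharp}
Let $m\lambda\ge1$.
\begin{enumerate}
\item[(i)] For slope $1/2$, every path from the spurious minimum $\theta^*$ to a lower loss has $\max L\ge\big(1+\frac1{m(1+4\lambda)}\big)L(\theta^*)$.
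\item[(ii)] For slope $1$ and $\beta\ge4$, we have $\trel\ge c\,m\,e^{\beta/(1+\lambda)}$.
\item[(iii)] For fixed $d$ and $\beta=1$, there are features satisfying Eq.~\eqref{eq:features} such that $\trel\ge m\lambda^{-(d-3)/2+o(1)}$ as $\lambda\to0$.
\item[(iv)] For $\sigma=0$ and $q>0$, we have $\trel\ge\frac{B}{\eta h}\cdot\frac{m}{2\lambda\min(q,q^2)}$.
\end{enumerate}
\end{proposition}

By (i) and (ii), the ratio $1+1/m$ cannot be replaced by $1+c/m$ with $c<1$ in either theorem. By (iii), the exponent $d/2$ is optimal up to an additive constant. By (iv), the last term of Eq.~\eqref{eq:main} is optimal up to a factor of four.

\section{Conclusion}

The logarithmic barriers of a two-layer network are of order $1/m$, and the escape exponent at a useful noise level is of order $m$, up to logarithms. We have proved that these two scales cancel for the full SGD diffusion. Its worst-case relaxation time is set by the escape of a single neuron and follows the power law~\eqref{eq:mori} with $n=m$. Additive noise of constant strength does not have this property.

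The spectral gap estimate uses reversibility. For noise aligned with the Hessian we have only the action bound that follows Theorem~\ref{thm:barrier}. Whether Theorem~\ref{thm:main} extends to such noise, or to mini-batch SGD itself, remains open.

\begin{thebibliography}{99}\small
\bibitem{Mori} T. Mori, L. Ziyin, K. Liu and M. Ueda, Power-law escape rate of SGD, ICML (2022), arXiv:2105.09557.
\bibitem{Woj} S. Wojtowytsch, Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis, arXiv:2106.02588.
\bibitem{Rhee} C.-H. Rhee, J. Ryu and I. Seo, Exit time analysis for Kesten's stochastic recurrence equations, arXiv:2503.05219.
\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen, A mean field view of the landscape of two-layer neural networks, PNAS 115 (2018).
\bibitem{NWS} A. Nitanda, D. Wu and T. Suzuki, Convex analysis of the mean field Langevin dynamics, AISTATS (2022).
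\bibitem{Chizat} L. Chizat, Mean-field Langevin dynamics: exponential convergence and annealing, TMLR (2022).
\bibitem{CNZ} S. Chewi, A. Nitanda and M. S. Zhang, Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy, arXiv:2409.10440.
\bibitem{SWang} S. Wang, Uniform log-Sobolev inequalities for mean field particles with flat-convex energy, arXiv:2408.03283.
\bibitem{WMC} G. Wang, A. Mousavi-Hosseini and L. Chizat, Mean-field Langevin dynamics for signed measures via a bilevel approach, NeurIPS (2024), arXiv:2406.17054.
\bibitem{TS} S. Takakura and T. Suzuki, Mean-field analysis on two-layer neural networks from a kernel perspective, ICML (2024).
\bibitem{SWON} T. Suzuki, D. Wu, K. Oko and A. Nitanda, Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond, NeurIPS (2023).
\bibitem{MB} C. McDonald and A. R. Barron, Rapid Bayesian computation and estimation for neural networks via log-concave coupling, arXiv:2411.17667.
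\bibitem{TJB} N. Tiwary, M. Jhajharia and A. Banerjee, Width improves posterior sampling in Bayesian neural networks, arXiv:2611.38578.
\bibitem{FB} C. D. Freeman and J. Bruna, Topology and geometry of half-rectified network optimization, ICLR (2017).
\bibitem{VBB} L. Venturi, A. S. Bandeira and J. Bruna, Spurious valleys in two-layer neural network optimization landscapes, arXiv:1802.06384.
\bibitem{Fedorov} V. V. Fedorov, \emph{Theory of Optimal Experiments} (Academic Press, 1972).
\bibitem{MSTX} V. Madan, M. Singh, U. Tantipongpipat and W. Xie, Combinatorial algorithms for optimal design, COLT (2019).
\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, J. Funct. Anal. 232 (2006).
\bibitem{BDGV} M. Bonforte, J. Dolbeault, G. Grillo and J. L. V\'azquez, Sharp rates of decay of solutions to the nonlinear fast diffusion equation via functional inequalities, PNAS 107 (2010).
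\bibitem{Stein} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory} (Princeton University Press, 1970).
\end{thebibliography}

\appendix

\section{List of assumptions and quoted results}\label{app:list}

The model makes the following choices. No approximation is made after Eq.~\eqref{eq:sde}.
\begin{itemize}
\item Time is continuous, and the noise is Gaussian and isotropic.
\item The hidden weights lie on the unit sphere.
\item The weight decay is part of the loss that sets the noise strength.
\end{itemize}

We use the following known results.
\begin{itemize}
\item[(Q1)] \emph{Hardy--Poincar\'e inequality}~\cite{BDGV}. For $m\ge3$ and $q>0$, the best constant $\gamma$ in
\[
\gamma\Var_{\Pi_z}F\le\int(1+|z|^2)|\nabla F|^2\,d\Pi_z
\]
is $q^2$ for $q\le2$, is $4(q-1)$ for $2\le q\le m/2+1$, and is $2(\phi-1)$ for larger $q$. Hence $1\le\gamma/\min(q,q^2)\le4$.
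\item[(Q2)] \emph{The sphere.} We have $\Var_\nu F\le\int|\nabla F|^2d\nu$. A cap of Euclidean radius $\rho\le1$ has measure at least $(\rho/3)^d$, by the usual covering bound. The kernel of $e^{\Delta}$ with respect to $\nu$ is at most $\sum_{k\ge0}d^ke^{-k(d-1)}<4$, by expansion in spherical harmonics.
\item[(Q3)] \emph{Maximal inequality}~\cite{Stein}. A symmetric Markov semigroup satisfies $\|\sup_{t>0}|P_tu|\|_2\le C\|u\|_2$.
\end{itemize}

We also record some elementary bounds. Since $\operatorname{tr}\Psi^*\Psi\le1/\lambda$,
\begin{equation}
\lambda/2\le J\le1,\qquad L\ge\lambda/4,\qquad1\le\det M\le e^{1/\lambda}.
\label{eq:crude}
\end{equation}
Differentiating $2L=\|\Psi b-y\|^2+|b|^2$ gives $|\nabla_bL|^2\le2L(1+1/\lambda)$ and $|\nabla_wL|^2\le\delta|b|^2\|\Psi b-y\|^2\le\delta L^2$. Therefore, almost everywhere,
\begin{equation}
|\nabla L|^2\le4L/m+\delta L^2\le17\delta L^2.
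\label{eq:grad}
\end{equation}
Under any variation $\dot\Psi$ of $\Psi$, we have $\dot J=-2\langle r,\dot\Psi\bar b\rangle$, and so
\begin{equation}
|\dot J|\le J\,\|\dot\Psi\|.
\label{eq:Jdot}
\end{equation}

Following the random time change of~\cite{Mori}, put $\tau=T\int_0^tL\,dt'$. In this time, Eq.~\eqref{eq:sde} reads
\begin{equation}
d\theta=-T^{-1}\nabla\log L\,d\tau+\sqrt2\,dW_\tau.
\label{eq:tau}
\end{equation}
The drift is bounded by Eq.~\eqref{eq:grad}, so Girsanov's theorem gives a unique weak solution even when $\sigma$ is only Lipschitz. There is no explosion in the time $t$, because the equation for $a$ has coefficients of linear growth. Smooth functions of compact support form a core for $\cE$.

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

The definitions of $M$, $r$, $\bar b$, $J$ and $p$ make sense for a tuple $w$ of any length. When the length changes, we keep $\psi$, $\delta$ and $q$ fixed. We write $w_{-j}$ and $w_{-ij}$ for $w$ with one or two entries deleted, and $(w,v)$ for $w$ with $v$ appended. Quantities without an argument are evaluated at $w$. Put
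\[
G=\Psi^*M^{-1}\Psi,\qquad g_{ij}=\frac{G_{ij}}{\sqrt{(1-G_{ii})(1-G_{jj})}},\qquad\xi_j=\frac{\bar b_j}{\sqrt{J(1-G_{jj})}}.
\]

\begin{lemma}\label{lem:alg}
For every tuple $w$, the following hold.
\begin{enumerate}
\item[(a)] We have $(1-G_{jj})^{-1}=1+g_{jj}$ and $g_{jj}=\langle\psi_j,M(w_{-j})^{-1}\psi_j\rangle\le\delta$. Moreover $\xi\xi^{\mathrm T}\preceq g\preceq(1+\delta)I$. In particular, $\xi_j^2\le g_{jj}$ and $|\xi|^2\le1+\delta$.
\item[(b)] Deleting one entry gives $J(w_{-j})=(1+\xi_j^2)J$, $\det M(w_{-j})=(1-G_{jj})\det M$, and
\[
\|r(w_{-j})-r\|\le\sqrt{\delta(1+\delta)J}\,|\xi_j|.
\]
\item[(c)] For $i\ne j$,
\[
\frac{J(w_{-ij})}{J}=1+\frac{\xi_i^2+\xi_j^2+2g_{ij}\xi_i\xi_j}{1-g_{ij}^2},\qquad\frac{\det M(w_{-ij})}{\det M}=(1-G_{ii})(1-G_{jj})(1-g_{ij}^2).
\]
\item[(d)] With $\gamma_v=\langle\psi(v),M^{-1}\psi(v)\rangle\le\delta$,
\[
J(w,v)=J-\frac{\langle\psi(v),r\rangle^2}{1+\gamma_v},\qquad\det M(w,v)=(1+\gamma_v)\det M.
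\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G=I-A^{-1}$, so $0\preceq G\prec I$. For a set $S$ of indices, the Woodbury and determinant identities give
\[
M(w_{-S})^{-1}=M^{-1}+M^{-1}\Psi_S(I-G_{SS})^{-1}\Psi_S^*M^{-1},\qquad\det M(w_{-S})=\det M\det(I-G_{SS}).
\]
Taking $S=\{j\}$ and pairing with $\psi_j$ gives the formula for $g_{jj}$. It is at most $\delta$ because $M(w_{-j})\succeq I$. Hence $g\preceq(1+\delta)I$. The Cauchy--Schwarz inequality for $M^{-1}$ gives $(X\cdot\bar b)^2\le J\,X^{\mathrm T}GX$ for all $X$, which is $\xi\xi^{\mathrm T}\preceq g$.

Applying the identities to $y$ gives $J(w_{-S})=J+\bar b_S^{\mathrm T}(I-G_{SS})^{-1}\bar b_S$ and $r(w_{-j})-r=M^{-1}\psi_j\bar b_j/(1-G_{jj})$. These yield (b) and (c). Part (d) is the rank-one update formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Here $1/m\le\delta\le1$. The loss is convex in $b$, so we can first move $b$ to $\bar b$ along a segment without increasing it. Put $J_{\min}=2L_{\min}$ and suppose that $J\ge(1+12\delta)J_{\min}$.

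Let $x=|\bar b|^2/J\in[0,1]$. Some index $j$ has $\xi_j^2\le(1+\delta)x/m$. Write $J'=J(w_{-j})$ and $r'=r(w_{-j})$. Move $b$ along a segment to the best vector with $b_j=0$. On this segment,
\[
2L\le J'\le\Big(1+\frac{(1+\delta)x}{m}\Big)J.
\]
By Lemma~\ref{lem:alg}(b), $\|r'-r\|\le2\delta\sqrt J$. Since $\|r\|^2=(1-x)J$, we get $\|r'\|^2/J'\le1-x+8\delta$.

Let $v$ maximize $\langle\psi(v),r'\rangle^2$, and let $w^\circ\in\Sp^m$ minimize $J$. By Cauchy--Schwarz,
\[
J'^2=\langle y,r'\rangle^2\le J_{\min}\langle r',M(w^\circ)r'\rangle\le J_{\min}\big(\|r'\|^2+m\langle\psi(v),r'\rangle^2\big).
\]
Since $J'\ge(1+12\delta)J_{\min}$, this gives $m\langle\psi(v),r'\rangle^2/J'\ge x+4\delta$.

Now move $w_j$ to $v$. The loss does not change, because $b_j=0$. Then optimize $b$ along a segment. By Lemma~\ref{lem:alg}(d), the new value $J''$ satisfies
\[
m\log\frac{J''}{J}\le(1+\delta)x-\frac{x+4\delta}{1+\delta}\le-\frac\delta2.
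\]
Each such exchange respects Eq.~\eqref{eq:barrier} and lowers $\log J$ by at least $\delta/(2m)$. After finitely many exchanges, $J<(1+12\delta)J_{\min}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the spectral gap of an auxiliary jump process for $\Pi_w$. In this process, neuron $j$ jumps to a uniformly random position at rate $c_j=p(w_{-j})/p(w)$. We call $s_j=q\xi_j^2$ the \emph{depth} of neuron $j$. By Lemma~\ref{lem:alg}, for a tuple of any length,
\begin{equation}
\sum_js_j\le(1+\delta)\beta m,\qquad e^{-s_j}\le c_j=(1+\xi_j^2)^{-q}\sqrt{1+g_{jj}}\le2e^{-(1-\delta)s_j}.
\label{eq:rates}
\end{equation}
The average depth is thus at most about $\beta$, although single neurons can be much deeper.

We separate shallow from deep neurons at the threshold
\[
\Lambda=\beta+\log(\beta+2)+d\log\frac{3000K}{\sqrt\lambda}\ \ge\ \beta+4.
\]
With $l=\log(d(2+\beta)/\lambda)\ge\log4$, we have $K=\beta+dl\le e^{2l}$. It follows that $\Lambda\le12K$. By Assumption~\ref{ass:width}, $\delta\Lambda^2\le144/C_0$, so we may take $\delta\Lambda^2$ below any fixed absolute constant. In particular, $m\ge1/\delta\ge2(\beta+2)$.

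For a function $F$ on $\Sp^k$, let $\nu_jF$ be its average over $w_j$, and put
\[
F_j=F-\nu_jF,\qquad\cD_k(F)=\sum_{j=1}^k\int p(w_{-j})\,F_j^2\,d\nu^k.
\]

\subsection{Interaction of two neurons}

For $i\ne j$, let
\[
R_{ij}=\frac{p(w)\,p(w_{-ij})}{p(w_{-i})\,p(w_{-j})}.
\]

\begin{lemma}\label{lem:pair}
There is an absolute constant $C_1$ such that, for all $w\in\Sp^m$ and $X\in\R^m$,
\[
\sum_{i\ne j}(1-R_{ij})X_iX_j\ge-\sum_j\epsilon(s_j)X_j^2,\qquad\epsilon(s)=C_1\delta(1+s)^2e^{C_1\delta s}.
\]
\end{lemma}

\begin{proof}
Let $k=2g-\xi\xi^{\mathrm T}$. By Lemma~\ref{lem:alg}(a), $0\preceq k\preceq2g$. A positive semidefinite matrix $Q$ satisfies $Q_{ij}^2\le Q_{ii}Q_{jj}$ and $\sum_jQ_{ij}^2\le\|Q\|Q_{ii}$. Hence $e_{ij}=g_{ij}^2+k_{ij}^2$ satisfies
\begin{equation}
e_{ij}\le5\delta^2,\qquad\sum_je_{ij}\le10\delta.
\label{eq:rows}
\end{equation}

By Lemma~\ref{lem:alg}(b) and (c), $R_{ij}=(1+Y_{ij})^{-q}(1-g_{ij}^2)^{-1/2}$, where
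\[
Y_{ij}=\frac1{(1+\xi_i^2)(1+\xi_j^2)}\left[k_{ij}\xi_i\xi_j+g_{ij}^2\,\frac{\xi_i^2+\xi_j^2+2g_{ij}\xi_i\xi_j}{1-g_{ij}^2}\right].
\]
Define, for all $i$ and $j$,
\[
\Xi_{ij}=q\,k_{ij}\,\frac{\xi_i}{1+\xi_i^2}\,\frac{\xi_j}{1+\xi_j^2}.
\]
The matrix $\Xi$ is positive semidefinite, and $|\Xi_{ij}|\le|k_{ij}|\sqrt{s_is_j}$.

Write $s=s_i+s_j$. We have $|qY_{ij}-\Xi_{ij}|\le Ce_{ij}s$, $|Y_{ij}|\le C\delta^2$ and $qY_{ij}^2\le Ce_{ij}s$. Expanding the logarithms gives
\[
|\log R_{ij}+\Xi_{ij}|\le Ce_{ij}(1+s),\qquad|\log R_{ij}|\le C\delta(1+s).
\]
Since $e_{ij}(1+s)\le5e^{\delta s}$, we also have
\[
(\log R_{ij})^2\le2e_{ij}s_is_j+Ce_{ij}(1+s)e^{\delta s}.
\]
Now use $|1-R+\log R|\le(\log R)^2e^{|\log R|}$. The result is
\[
|1-R_{ij}-\Xi_{ij}|\le Ce_{ij}\omega_i\omega_j,\qquad\omega_j=(1+s_j)e^{C\delta s_j}.
\]
By Eq.~\eqref{eq:rows}, these errors contribute at most $C\delta\sum_j\omega_j^2X_j^2$ in absolute value. Finally, positivity of $\Xi$ gives
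\[
\sum_{i\ne j}\Xi_{ij}X_iX_j\ge-\sum_j\Xi_{jj}X_j^2\ge-2\delta\sum_js_jX_j^2.\qedhere
\]
\end{proof}

\subsection{Deep wells}

A deep well is unstable, because one of the many shallow neurons can jump into it and gain a large weight. To quantify this, define
\[
V_w(v)=\sqrt{q/J(w)}\,\langle\psi(v),r(w)\rangle,\qquad\Omega=\{w\in\Sp^{m-1}:\max_vV_w(v)^2\ge\Lambda\}.
\]
Since $\|r\|^2\le J$, the function $V_w$ has Lipschitz constant at most $\sqrt{q\delta}=\sqrt{\beta/\lambda}$. Lemma~\ref{lem:alg}(d) gives
\begin{equation}
p(w,v)\ge(1+\delta)^{-1/2}\exp\Big(\frac{V_w(v)^2}{1+\delta}\Big)\,p(w).
\label{eq:gain}
\end{equation}
Comparing parts (b) and (d) of that lemma gives $V_{w_{-j}}(w_j)^2=s_j(1+g_{jj})/(1+\xi_j^2)\ge s_j$. Therefore, for $w\in\Sp^m$,
\begin{equation}
s_j>\Lambda\quad\Longrightarrow\quad w_{-j}\in\Omega.
\label{eq:deep}
\end{equation}

\begin{lemma}\label{lem:hardy}
For every $F\in L^2(\nu^{m-1})$,
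\[
\int_\Omega F^2p\,d\nu^{m-1}\le e^\Lambda\,\cD_{m-1}(F)+\frac14\int F^2p\,d\nu^{m-1}.
\]
\end{lemma}

\begin{proof}
Let $w\in\Omega$, and call an index $i$ \emph{light} if $s_i\le\beta+2$. By Eq.~\eqref{eq:rates} and $\delta\beta\le1/2$, the number of light indices is at least
\[
m-1-m\,\frac{\beta+1/2}{\beta+2}\ge\frac m{\beta+2}.
\]

Deleting a light neuron $i$ does not destroy the well. Indeed, Lemma~\ref{lem:alg}(b) gives
\[
|V_{w_{-i}}(v)|\ge(1+\delta)^{-1/2}|V_w(v)|-\delta\sqrt{s_i},
\]
so $\max_v|V_{w_{-i}}(v)|\ge(1-2\delta)\sqrt\Lambda$. On a cap of radius $\sqrt\lambda/\Lambda$ around a maximizer, the Lipschitz bound gives $|V_{w_{-i}}|\ge(1-2\delta-1/\Lambda)\sqrt\Lambda$. Since $5\delta\Lambda\le1$, we have $V_{w_{-i}}^2/(1+\delta)\ge\Lambda-3$ on this cap.

For $w'\in\Sp^{m-2}$, let $\mathcal B(w')=\{v:p(w',v)\ge e^{\Lambda-4}p(w')\}$. By Eq.~\eqref{eq:gain} and (Q2), we have shown that
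\[
\nu(\mathcal B(w_{-i}))\ge\upsilon:=\Big(\frac{\sqrt\lambda}{3\Lambda}\Big)^d
\]
whenever $w\in\Omega$ and $i$ is light. For light $i$ we also have $p(w)\le e^{\beta+2}p(w_{-i})$. Averaging over the light indices gives
\begin{equation}
\mathbf 1_\Omega(w)\,p(w)\le\frac{(\beta+2)e^{\beta+2}}{m}\sum_{i=1}^{m-1}\mathbf 1\{\nu(\mathcal B(w_{-i}))\ge\upsilon\}\,p(w_{-i}).
\label{eq:cover}
\end{equation}

If $f\in L^2(\nu)$ and $\nu(\mathcal B)\ge\upsilon$, then $\upsilon(\int f\,d\nu)^2\le2\Var_\nu f+2\int_{\mathcal B}f^2d\nu$. Hence
\[
\int f^2d\nu\le\frac3\upsilon\Big(\Var_\nu f+\int_{\mathcal B}f^2d\nu\Big).
\]
Multiply Eq.~\eqref{eq:cover} by $F^2$ and integrate, applying this inequality in the variable $w_i$ to the $i$th term. For $w_i\in\mathcal B(w_{-i})$ we have $p(w_{-i})\le e^{4-\Lambda}p(w)$. We obtain
\[
\int_\Omega F^2p\le\Theta\Big[\frac1m\cD_{m-1}(F)+e^{4-\Lambda}\int F^2p\Big],\qquad\Theta=\frac{3(\beta+2)e^{\beta+2}}{\upsilon}.
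\]
By the definition of $\Lambda$,
\[
\Theta e^{4-\Lambda}=3e^6\Big(\frac{\Lambda}{1000K}\Big)^d\le3e^6(0.012)^2<\frac14.
\]
This also gives $\Theta/m\le e^\Lambda$, and the lemma follows.
\end{proof}

\subsection{Spectral gap for the hidden layer}

\begin{lemma}\label{lem:gap}
Every Lipschitz function $F$ on $\Sp^m$ satisfies $\Var_{\Pi_w}F\le8e^\Lambda\int|\nabla F|^2d\Pi_w$.
\end{lemma}

\begin{proof}
The operator $\mathcal KF=\sum_jc_jF_j$ is bounded and self-adjoint on $L^2(p\,d\nu^m)$, with quadratic form $\cD_m$. Its kernel consists of the constants. Since $p\,c_ic_jR_{ij}=p(w_{-ij})$,
\begin{equation}
\|\mathcal KF\|^2=\int p\Big[\sum_j(c_jF_j)^2+\sum_{i\ne j}(1-R_{ij})(c_iF_i)(c_jF_j)\Big]d\nu^m+\mathcal S,
\label{eq:bochner}
\end{equation}
where $\mathcal S=\sum_{i\ne j}\int p(w_{-ij})F_iF_j\,d\nu^m$. The weight $p(w_{-ij})$ does not depend on $(w_i,w_j)$. In these two variables, $I-\nu_i$ and $I-\nu_j$ are commuting orthogonal projections. Hence
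\begin{equation}
\mathcal S=\sum_{i\ne j}\int p(w_{-ij})\,(F_j-\nu_iF_j)^2\,d\nu^m=\sum_j\int\cD_{m-1}\big(F_j(\,\cdot\,;w_j)\big)\,\nu(dw_j),
\label{eq:second}
\end{equation}
where $F_j(\,\cdot\,;w_j)$ is $F_j$ viewed as a function of $w_{-j}$.

By Lemma~\ref{lem:pair}, the integral in Eq.~\eqref{eq:bochner} is at least $\sum_j\int c_j(1-\epsilon(s_j))\,p(w_{-j})F_j^2\,d\nu^m$. We bound the coefficient in two cases, using Eq.~\eqref{eq:rates} and the smallness of $\delta\Lambda^2$.

If $s_j\le\Lambda$, then $\epsilon(s_j)\le1/2$, so $c_j(1-\epsilon(s_j))\ge e^{-\Lambda}/2$.

If $s_j>\Lambda$, then
\[
c_j\epsilon(s_j)\le2C_1\delta(1+s_j)^2e^{-(1-(C_1+1)\delta)s_j}\le\tfrac12e^{-\Lambda}.
\]
Here the middle expression decreases in $s_j$ for $s_j\ge4$, and it is at most $e^{-\Lambda}/2$ at $s_j=\Lambda$.

Together with Eq.~\eqref{eq:deep}, the two cases give
\[
\|\mathcal KF\|^2\ge\mathcal S+e^{-\Lambda}\Big[\frac12\cD_m(F)-\sum_j\int\mathbf 1_\Omega(w_{-j})\,p(w_{-j})F_j^2\,d\nu^m\Big].
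\]
Apply Lemma~\ref{lem:hardy} to $F_j(\,\cdot\,;w_j)$, integrate over $w_j$ and sum over $j$. By Eq.~\eqref{eq:second}, the last sum is at most $e^\Lambda\mathcal S+\cD_m(F)/4$. The terms in $\mathcal S$ cancel, and we are left with
\[
\|\mathcal KF\|^2\ge\tfrac14e^{-\Lambda}\,\cD_m(F).
\]
By the spectral theorem, $\mathcal K$ has no spectrum in $(0,e^{-\Lambda}/4)$. Thus $\Var_{\Pi_w}F\le4e^\Lambda\cD_m(F)/\int p\,d\nu^m$. Finally, (Q2) and $p(w_{-j})\le2p(w)$ give $\cD_m(F)\le2\int|\nabla F|^2p\,d\nu^m$.
\end{proof}

\subsection{Return to the full dynamics}

Let $u$ be smooth with compact support, and write $F(w,z)=u(a(w,z),w)$ using Eq.~\eqref{eq:split}. In these coordinates $\Pi$ is a product measure. Subadditivity of the variance, (Q1) and Lemma~\ref{lem:gap} give
\begin{equation}
\Var_\Pi u\le\frac1{\min(q,q^2)}\int(1+|z|^2)|\nabla_zF|^2d\Pi+8e^\Lambda\int|\nabla_wF|^2d\Pi.
\label{eq:tensor}
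\end{equation}
Since $A\succeq I$,
\[
(1+|z|^2)|\nabla_zF|^2\le2L|\nabla_bu|^2=\frac{2m}{\lambda}L|\nabla_au|^2.
\]

For the second term, vary $w$ with velocity $\dot w$ at fixed $z$. Then $\|\dot\Psi\|\le\sqrt\delta\,|\dot w|$. The singular value decomposition shows that $\|(A+x)^{-1}\Psi^*\|\le1/2$ for $x\ge0$. Differentiating $A\bar b=\Psi^*y$ gives
\[
|\dot{\bar b}|=|A^{-1}(\dot\Psi^*r-\Psi^*\dot\Psi\bar b)|\le\tfrac32\sqrt J\,\|\dot\Psi\|.
\]
The derivative of $(A+x)^{-1}$ has norm at most $\|\dot\Psi\|/(1+x)$. By the formula $A^{-1/2}=\pi^{-1}\int_0^\infty x^{-1/2}(A+x)^{-1}dx$, the derivative of $A^{-1/2}$ has norm at most $\|\dot\Psi\|$. With Eq.~\eqref{eq:Jdot}, we obtain
\[
|\dot b|\le\tfrac32\sqrt J\,(1+|z|)\,\|\dot\Psi\|\le3\sqrt{\delta L}\,|\dot w|,\qquad\text{that is,}\qquad|\dot a|\le3\lambda^{-1}\sqrt L\,|\dot w|.
\]
Since $L\ge\lambda/4$,
\[
|\nabla_wF|^2\le2|\nabla_wu|^2+18\lambda^{-2}L|\nabla_au|^2\le18\lambda^{-2}L|\nabla u|^2.
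\]
Substituting into Eq.~\eqref{eq:tensor} gives
\[
\trel\le\frac1T\Big[\frac{2m}{\lambda\min(q,q^2)}+144\,\lambda^{-2}e^\Lambda\Big].
\]
Here $e^\Lambda=(\beta+2)e^\beta(3000K/\sqrt\lambda)^d$ and $\beta+2\le K$. Also $e^\beta\le e\,(1+1/m)^q$, because $\beta\le m$. This proves Eq.~\eqref{eq:main}.\qed

\section{Stationary distribution and first passage}\label{app:stat}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
In Eq.~\eqref{eq:split} we have $db=J^{m/2}(\det A)^{-1/2}dz$ and $\det A=\det M$. Hence
\begin{equation}
(2L)^{-\phi}\,da\,d\nu^m=(m/\lambda)^{m/2}\,p(w)\,(1+|z|^2)^{-\phi}\,dz\,d\nu^m.
\label{eq:change}
\end{equation}
This measure is finite exactly when $q>0$, which proves (ii).

Suppose that $q\le0$. The indicator $u$ of the compact set $\{L\le\ell\}$ is square integrable. By the spectral theorem, $P_tu$ converges in $L^2$ to a function of zero energy. Such a function is constant, and it must vanish because the measure is infinite. Approximating the initial density by bounded densities of compact support proves (i).

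For (iii), take $\rho=\sqrt\lambda/\beta$. If each $w_j$ is within $\rho$ of the corresponding entry of a minimizer of $J$, then $\Psi$ differs from its optimal value by at most $\rho/\sqrt\lambda=1/\beta$. Equation~\eqref{eq:Jdot} then gives $J\le e^{1/\beta}J_{\min}$. By Eq.~\eqref{eq:crude}, $1/\lambda\le m$ and (Q2),
\[
\int p\,d\nu^m\ge J_{\min}^{-q}e^{-2m}(\rho/3)^{dm}.
\]
Since $p\le J^{-q}$, it follows that
\begin{equation}
\Pi\Big(\log\frac J{J_{\min}}>\frac{3+d\log(3/\rho)}{\beta}\Big)\le e^{-m}.
\label{eq:Jtail}
\end{equation}
The variable $|z|^2$ is distributed as a ratio $\chi^2_m/\chi^2_{2q}$ of independent chi-square variables. Chernoff's bound gives $\chi_m^2\le Cm$ and $\chi^2_{2q}\ge q/C$ outside an event of probability $2e^{-m}$. Then $|z|^2\le C/\beta$, and Eq.~\eqref{eq:split} gives Eq.~\eqref{eq:level}.
\end{proof}

The same representation shows that $(1+|z|^2)^{-1}$ has the $\mathrm{Beta}(q,m/2)$ distribution. It also shows that, for $\beta\ge1$,
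\begin{equation}
\E_\Pi[L\mid w]=\frac J2\Big(1+\frac m{2q-2}\Big)\le J\le1.
\label{eq:condmean}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) If $u$ is supported in $\cA$, then Cauchy--Schwarz gives $\Var_\Pi u\ge(1-\Pi(\cA))\int u^2d\Pi$. Now apply Theorem~\ref{thm:main}. For $\beta\ge1$, the second term in the bracket of Eq.~\eqref{eq:main} is at most $2/\lambda$ and can be absorbed into the first.

\smallskip
(ii) Let $t_1$ be the stopping time at which $\tau=1$ in Eq.~\eqref{eq:tau}. Then $t_1\le4/(T\lambda)\le t_*$. The squared drift in Eq.~\eqref{eq:tau} is at most $17\phi^2\delta$. By Girsanov's theorem and Cauchy--Schwarz, every $f\ge0$ satisfies
\[
\E f(\theta_{t_1})\le e^{C\phi^2\delta}\Big(\int f^2\,\mathsf k\,da\,d\nu^m\Big)^{1/2},
\]
where $\mathsf k$ is the heat kernel from $\theta_0=(a_0,w_0)$ at time one. By (Q2), $\mathsf k\le4^me^{-|a-a_0|^2/4}$.

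We compare $\mathsf k$ with $\Pi$. In terms of the beta function $\mathrm B$,
\[
\int(1+|z|^2)^{-\phi}dz=\frac{\pi^{m/2}\,\mathrm B(q,m/2)}{\Gamma(m/2)}\le q^{-1}(C/m)^{m/2}.
\]
By Eqs.~\eqref{eq:crude} and~\eqref{eq:change}, the density of $\Pi$ is therefore at least $q(\lambda/(CL))^\phi$. Note that $m\le4\phi^2\delta$ and $\phi/\lambda\le2\phi^2\delta$. By Eq.~\eqref{eq:grad},
\[
\phi\log\frac{L(\theta)}{L(\theta_0)}\le\phi\sqrt{17\delta}\,\big(|a-a_0|+\pi\sqrt m\big)\le\frac{|a-a_0|^2}4+C\phi^2\delta.
\]
Combining these bounds gives
\begin{equation}
\E f(\theta_{t_1})\le q^{-1/2}L(\theta_0)^{\phi/2}e^{C\phi^2\delta}\,\|f\|_{L^2(\Pi)}.
\label{eq:warm}
\end{equation}

Let $u$ be continuous with $|u|\le1$ and $\int u\,d\Pi=0$, and put $f=\sup_{t'\ge t-t_*}|P_{t'}u|$. The strong Markov property gives $|\E u(\theta_t)|\le\E f(\theta_{t_1})$. By (Q3) and Theorem~\ref{thm:main}, $\|f\|_{L^2(\Pi)}\le Ce^{-t/t_*}$. The claim follows from Eq.~\eqref{eq:warm}.

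\smallskip
(iii) The lower bound is part (i). Let $\mathcal I$ be the $\mathrm{Beta}(q,m/2)$ distribution function. Then $\Pi(L\ge\ell)=\E\,\mathcal I(J/(2\ell))$. The ratio
\[
\frac{\mathcal I(x)}{x^q}=\frac1{\mathrm B(q,m/2)}\int_0^1s^{q-1}(1-xs)_+^{m/2-1}ds
\]
is nonincreasing in $x$ and has a finite positive limit at $0$. Hence $\Pi(L\ge e^{-1/q}\ell)\le e\,\Pi(L\ge\ell)$, and $\ell^q\,\Pi(L\ge\ell)$ has a finite positive limit as $\ell\to\infty$.

Take the test function $u=\min\{1,q\log(\ell/L)\}_+$, which is admissible by approximation. Then $\int u^2d\Pi\ge1-e/4$. By Eq.~\eqref{eq:grad} and $Tq\le1$,
\[
\cE(u)\le Tq^2\Big(\frac4m+\delta\ell\Big)e\,\Pi(L\ge\ell)\le e\beta\Big(4+\frac\ell\lambda\Big)\Pi(L\ge\ell).
\]
This is the upper bound.

For the last assertion, allow constants to depend on the network. Then $L$ is comparable to $1+|a|^2$. Choose $R$ proportional to $\sqrt\ell$ such that $\{|a|\le2R\}\subset\{L<\ell\}$ for large $\ell$. Let $u$ be a cutoff in $a$ that equals $1$ for $|a|\le R$, vanishes for $|a|\ge2R$, and has gradient $O(1/R)$. Then $L|\nabla u|^2$ is bounded, so $\cE(u)=O(\Pi(|a|\ge R))=O(\ell^{-q})$, while $\int u^2d\Pi\to1$. The matching lower bound follows from part (i).
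\end{proof}

\section{Proofs for the examples}\label{app:examples}

For $N=1$ and $y=1$, we have $\det M=1/J=1+\delta\sum_j\sigma(w_j)^2$. Write $x_j=w_j\cdot e$.

\begin{proof}[Proof of Proposition~\ref{prop:gld}]
(i) Here $J_{\min}=\lambda/(1+\lambda)$ and $K\le C\log(3/\lambda)$, so Assumption~\ref{ass:width} holds. Equations~\eqref{eq:Jtail} and~\eqref{eq:condmean} give $\E_\Pi L\le C\lambda+e^{-m}\le C\lambda$. Theorem~\ref{thm:main} with $d=2$ and $e^\beta=3/\lambda$ gives $\trel\le Cm\lambda^{-4}\log^7(3/\lambda)\le Cm\lambda^{-5}$.

(ii) The stationary density of the GLD is proportional to $e^{-L/D}$. Given $w$, the output layer is Gaussian, so the mean loss is at least $mD/2$. Hence $mD\le2\varepsilon$. The marginal density of $w$ is proportional to $\tilde p=J^{1/2}e^{-J/(2D)}$.

Let $u=\prod_j\chi(x_j)$, where $\chi$ equals $1$ on $[-1,-1/2]$, vanishes on $[0,1]$, and is linear in between. On the support of $u$ we have $1/J=1+m^{-1}\sum_jx_j^2\in[1,2]$. There, moving one $x_j$ from $[-1/2,0]$ to $[-1,-\sqrt3/2]$ lowers $J$ by at least $1/(8m)$. This multiplies $\tilde p$ by at least $2^{-1/2}e^{1/(16mD)}$. The second interval has $\nu$-measure $1/6$, and $\chi=1$ on it. Therefore
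\[
D\int|\nabla u|^2\tilde p\,d\nu^m\le CmD\,e^{-1/(16mD)}\int u^2\tilde p\,d\nu^m\le Ce^{-1/(32\varepsilon)}\int u^2\tilde p\,d\nu^m.
\]

Since $J\ge\lambda/2\ge2/m\ge D$, the weight $\tilde p$ is decreasing in $J$. Replacing $w_1$ by $-w_1$ maps $\{u\ne0\}$ into its complement and lowers $J$. Hence $\{u\ne0\}$ has probability at most $1/2$, and the variance of $u$ is at least half of its second moment. The bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) While all $x_j\le0$, we have $2L\ge(1+m\delta/4)^{-1}=2L(\theta^*)$. A path to a lower loss must therefore reach a first point where some $x_j=0$. At that point $2L\ge(1+(m-1)\delta/4)^{-1}$. The ratio of the two values is at least $1+\frac1{m(1+4\lambda)}$.

(ii) Here $p=(1+\delta\sum_jx_j^2)^{q-1/2}$, so
\[
\frac{\partial\log p}{\partial(x_1^2)}\ge\frac{\beta-1/(2m)}{1+\lambda}.
\]
A quarter turn of $w_1$ maps $\{x_1^2\le1/\beta\}$ onto the disjoint set $\{x_1^2\ge1-1/\beta\}$. It multiplies $p$ by at least $e^{(\beta-3)/(1+\lambda)}$. The first set therefore has probability at most $\min\{1/2,Ce^{-\beta/(1+\lambda)}\}$.

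Let $u$ be $\sqrt\beta\,x_1$ truncated to $[-1,1]$. It has mean zero and variance at least $1/2$. By Eq.~\eqref{eq:condmean} and $T\beta\le1/m$, we get $\cE(u)\le Cm^{-1}e^{-\beta/(1+\lambda)}$.

(iii) Let $\lambda$ be small, and put $Q=50d\log(1/\lambda)$ and $\rho=\sqrt{\lambda Q}$. Then $\rho\le1/4$ and $Q\le m$. Take
\[
\sigma(v)=(\rho-|v-e|)_++(\rho-|v+e|)_+,\qquad\text{so that}\qquad p=\Big(1+\delta\sum_j\sigma(w_j)^2\Big)^{m-1/2}.
\]
If $k=\lceil4m/Q\rceil\le5m/Q$ given neurons lie within $\rho/2$ of $e$, then $p\ge2^{m-1/2}$. Hence
\[
\int p\,d\nu^m\ge2^{m-1/2}(\rho/6)^{dk}\ge2^{m-1/2}e^{-m/10}.
\]
If at most $m/(4Q)$ neurons have $\sigma(w_j)>0$, then $p\le(5/4)^{m-1/2}$. This event thus has probability at most $1/2$. By exchangeability, $\Pi(\sigma(w_1)>0)\ge1/(8Q)$.

Let $u$ be an odd function of $w_1$ that equals $\pm1$ within $\rho$ of $\pm e$, vanishes at distance more than $2\rho$ from both points, and has gradient at most $1/\rho$. Its variance is at least $1/(8Q)$. Where $\sigma(w_1)=0$, the conditional density of $w_1$ with respect to $\nu$ is minimal, and hence at most $1$. By Eq.~\eqref{eq:condmean} and $T\le1/m$, we get $\cE(u)\le C_d\,m^{-1}\rho^{d-3}$, where $C_d$ depends only on $d$. This gives the claim.

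(iv) If $\sigma=0$, then $b=z$ and $2L=1+|z|^2$. For functions of $z$ alone,
\[
\cE(u)=\frac{T\lambda}{2m}\int(1+|z|^2)|\nabla_zu|^2\,d\Pi_z.
\]
The claim follows from the optimality of the constant in (Q1).
\end{proof}

\end{document}
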